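# THE PRICE OF WEAK CONVEXITY FOR SUBGRADIENT METHODS THAT DO NOT RANDOMIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subgradient descent with momentum (SGDM) was recently shown to find relaxed Goldstein stationary points of $\rho$-weakly convex functions at the optimal rate $T_0=\Delta G^2\delta^{-1}\epsilon^{-3}$ without randomizing its iterates, as long as $\rho$ is at most of order $\rho_*=G^2/(\delta\epsilon)$. We ask whether this threshold is intrinsic, and what a deterministic method must pay beyond it. For methods that see only subgradients, we prove that the complexity is $\Theta(T_0(1+\rho/\rho_*))$ and that SGDM attains it. For methods that also see function values, we prove that it lies between $T_0\log(2+\rho/\rho_{**})$ and $T_0\log(2+\rho/\rho_*)$, up to constants, where $\rho_{**}=\rho_*(G/\epsilon)^2$. Hence the logarithm paid by deterministic line searches must multiply the entire rate, even for smooth functions. All our lower bounds use exact oracles. In particular, $\Omega(T_0)$ noiseless queries are needed already at $\rho=\epsilon/\delta$.

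## 1 INTRODUCTION

We study the problem

$$\min_{w\in\mathbb R^d} f(w), \tag{1}$$

where $f$ is $G$-Lipschitz, $f+\frac\rho2\|\cdot\|^2$ is convex, and $f(0)-\inf f\le\Delta$. The goal is a $(\delta,\epsilon)$-Goldstein stationary point, at a cost independent of $d$. A standard method for (1) is SGDM,

$$m_t=(1-\beta)m_{t-1}+\beta g_t,\qquad w_{t+1}=w_t-\eta m_t, \tag{2}$$

where $g_t$ is a possibly noisy subgradient at $w_t$. This update never evaluates $f$ and uses no randomness of its own. Three quantities appear throughout:

$$T_0=\frac{\Delta G^2}{\delta\epsilon^3},\qquad \rho_*=\frac{G^2}{\delta\epsilon},\qquad \rho_{**}=\frac{G^4}{\delta\epsilon^3}.$$

### 1.1 Motivation

Methods that randomize their query points need $\mathcal O(T_0)$ queries regardless of $\rho$ [4; 17]. The recent paper [1] obtains this rate for the unmodified update (2), under a relaxed criterion. Its Remark 5 observes that the rate survives until $\rho$ is of order $\rho_*$. This suggests a question.

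*Is $\rho_*$ the point at which determinism starts to cost, and how large is the cost?*

Existing results leave two gaps.

- **Moderate $\rho$.** The lower bound in [1] comes from gradient noise. The noiseless bound of Kornowski [10] does not control weak convexity, and that of Li and Pan [12] concerns the stronger Moreau criterion. None of them excludes beating $T_0$ on (1) with exact subgradients.
- **Large $\rho$.** Deterministic bisection costs $\mathcal O(T_0\log(2+\rho\delta/\epsilon))$ [5; 8]. The impossibility results of [8; 15] force the cost to grow with $\rho$, but they do not show whether this growth is added to $T_0$ or multiplies it.

### 1.2 Our contribution

- **Results without function values.** The deterministic complexity is $\Theta(T_0(1+\rho/\rho_*))$. The threshold in [1] is therefore exact for this class, and suitably tuned SGDM is optimal on both sides of it (Corollaries 1 and 2).
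- **Results with function values.** A momentum method with a doubling search needs $\mathcal O(T_0\log(2+\rho/\rho_*))$ queries (Theorem 1). This removes the known logarithmic factor for all $\rho\le\rho_*$.
- **A multiplicative lower bound.** Our main result, Theorem 3, shows that every deterministic method needs $\Omega(T_0\log(2+\rho/\rho_{**}))$ queries. It also determines the deterministic complexity for $L$-smooth functions once $L$ is polynomially large (Corollary 3).

With function values, a logarithmic gap remains in one window of $\rho$ (Remark 3).

## 2 PRELIMINARIES

### 2.1 Notation and definitions

We write $\partial f$ for the Clarke subdifferential and $u_+$ for the coordinatewise positive part. Vector inequalities are coordinatewise. Weak convexity gives

$$f(w')\ge f(w)+\langle g,w'-w\rangle-\tfrac\rho2\|w'-w\|^2\qquad\text{for } g\in\partial f(w).$$

A method is *deterministic* if each query is a function of the problem parameters, the dimension and the earlier answers. Queries may lie anywhere in $\mathbb R^d$, and the output counts as a query. A *value-free* method receives an arbitrary subgradient at each query. A *full* method also receives the value of $f$. We denote by $T_{\rm grad}$ and $T_{\rm full}$ the optimal worst-case query counts of deterministic methods of these two kinds, over all dimensions.

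### 2.2 Stationarity criteria

A point $w$ is *$(\delta,\epsilon)$-Goldstein stationary* if some convex combination of subgradients taken within distance $\delta$ of $w$ has norm at most $\epsilon$.

**Definition 1** ([1]). *A point $w$ is $(\delta,\epsilon)$-$L_2$-Goldstein stationary if there are a random point $v$ and $g(v)\in\partial f(v)$ with $\|\mathbb E g(v)\|\le\epsilon$ and $\mathbb E\|v-w\|^2\le\delta^2$.*

The first criterion implies the second. We prove upper bounds for the first and lower bounds for the second, so our bounds on $T_{\rm grad}$ and $T_{\rm full}$ hold under either.

### 2.3 Key assumption

**Assumption 1.** *With $C_0=65000$,*

$$\rho\ge\frac{\epsilon}{\delta},\qquad C_0\le\frac{\Delta}{\delta\epsilon}\le 2^{(G/\epsilon)^2/C_0}.$$

The condition on $\rho$ is that of [1, Theorem 4]. The lower bounds in [1; 10] require $\Delta/(\delta\epsilon)=\mathcal O((G/\epsilon)^2)$. Our range is exponentially larger, as is the range in [12].

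## 3 ALGORITHM AND ANALYSIS

### 3.1 Momentum with resets and a grid search

Algorithm 1 moves against an accumulated subgradient until a new subgradient blocks the way. As in [17], blocking subgradients shrink the average. The difference from earlier line-search methods is that all partial progress is kept, so the searches between two resets share one travel budget $\delta$.

**Algorithm 1.** Set $I=\lceil2\rho\delta/\epsilon\rceil$, $h=\delta/I$, $J=\lceil4G^2/\epsilon^2\rceil$ and $w=0$.

1. *(Reset.)* Query $w$ and let $m$ be the subgradient returned. Set $c=w$ and $r=I$.
2. If $m=0$, or $m$ is a sum of $J$ subgradients, output $c$.
3. *(Search.)* Let $u=-m/\|m\|$ and $v_i=w+ihu$. Find $i\in\{0,\dots,r\}$ with
$$f(v_i)\le f(w)-\epsilon ih/4, \tag{3}$$
and, if $i<r$, a subgradient $g\in\partial f(v_{i+1})$ with
$$\langle g,u\rangle\ge-\epsilon/2. \tag{4}$$
4. Set $w\leftarrow v_i$ and $r\leftarrow r-i$. If $r=0$, go to Step 1. Otherwise set $m\leftarrow m+g$ and go to Step 2.

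The search has two implementations.

- **Option-I (value-free).** Query $v_1,\dots,v_r$ in order, stopping at the first $v_{i+1}$ where (4) holds. If there is none, take $i=r$.
- **Option-II (full).** Call an index *good* if it satisfies (3), and *bad* otherwise. Query the indices $\min\{2^k,r\}$, $k=0,1,\dots$, until one is bad or $r$ is found to be good. In the latter case take $i=r$. In the former, bisect between the last good index and the bad one to find a good $i$ with $i+1$ bad.

### 3.2 Upper bounds

The following result is proved in Appendix B.1.

**Theorem 1.** *Under Assumption 1, Algorithm 1 outputs a $(\delta,\epsilon)$-Goldstein stationary point. It makes $\mathcal O(T_0(1+\rho/\rho_*))$ queries with Option-I and $\mathcal O(T_0\log(2+\rho/\rho_*))$ queries with Option-II.*

### 3.3 Lower bound analysis

We begin with value-free methods. The proof, in Appendix B.2, is a quantitative form of an argument in [8].

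**Theorem 2.** *Under Assumption 1, every deterministic value-free method has an instance of (1) on which none of its first $\lfloor\rho\Delta/(16\epsilon^2)\rfloor$ queries is $(\delta,\epsilon)$-$L_2$-Goldstein stationary.*

Our main theorem allows function values. Its proof is in Appendix B.3.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Under Assumption 1, every deterministic full method has a continuously differentiable instance of (1) on which none of its first*

$$c_0\,T_0\log(2+\rho/\rho_{**})$$

*queries is $(\delta,\epsilon)$-$L_2$-Goldstein stationary.*

The instance is a smoothed maximum of about $T_0$ pieces, each steep in its own hidden direction. Two devices are added to this classical chain.

First, a Goldstein ball may meet very many pieces, whose steep gradients would average to almost zero. We tilt the pieces so that all but $\mathcal O(G^2/\epsilon^2)$ of the relevant ones share a descent direction. This costs only $\epsilon/\delta$ in weak convexity.

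Second, each piece passes through a one-dimensional *gate*. Where the gate is flat, the oracle shows a fixed decoy direction in place of the hidden one. An adversary can keep each gate flat at logarithmically many queries.

**Remark 1.** With identity gates, Lemmas 3 and 4 also give $\Omega(T_0)$ for randomized zero-respecting methods, the class considered in [10]. Thus the bound of [10] holds already for $(\epsilon/\delta)$-weakly convex functions.

**Remark 2.** Moreau $\epsilon$-stationarity implies Goldstein stationarity at radius $\epsilon/\rho$. Taking $\delta=\epsilon/\rho$ therefore recovers, for deterministic methods, the rate $\Omega(\rho\Delta G^2\epsilon^{-4})$ of [12]. The reverse implication between the criteria fails even for convex functions (compare [16]). For $\max\{\sqrt\delta\,s,\,|t|-\delta\}$, the origin is $(\delta,0)$-Goldstein stationary, while the Moreau envelope with parameter 1 has gradient norm $\sqrt\delta$ there.

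### 3.4 Consequences

The following corollaries are proved in Appendix B.4.

**Corollary 1.** *Under Assumption 1, $T_{\rm grad}=\Theta(T_0+\rho\Delta\epsilon^{-2})$ and*

$$\Omega\big(T_0\log(2+\rho/\rho_{**})\big)\le T_{\rm full}\le\mathcal O\big(T_0\log(2+\rho/\rho_*)\big).$$

**Remark 3.** The bounds on $T_{\rm full}$ match when $\rho=\mathcal O(\rho_*)$, and when $\rho\ge\rho_{**}(G/\epsilon)^\gamma$ for any fixed $\gamma>0$. In between they differ by a factor of at most $\mathcal O(\log(G/\epsilon))$. We have not closed this gap.

**Corollary 2.** *Under Assumption 1, run (2) with exact subgradients, $\eta=\min\{\frac1{2\rho},\frac1{60\rho_*}\}$ and $\beta=\sqrt6\,\eta\epsilon/\delta$. One of its first $\mathcal O(T_0+\rho\Delta\epsilon^{-2})$ iterates is $(\delta,\epsilon)$-$L_2$-Goldstein stationary. No deterministic value-free method improves on this by more than a constant factor.*

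**Remark 4.** Our lower bounds exclude every query point, so a randomized choice of output does not avoid them. They apply to AMSGrad, Adam, momentum reset and the derandomized conversion of [7], under any deterministic learning rate schedule.

**Corollary 3.** *Let $\Delta,G,\delta,\epsilon$ satisfy Assumption 1, and let $L\ge\Delta G^6\delta^{-2}\epsilon^{-6}$. On $L$-smooth, $G$-Lipschitz functions with initial gap at most $\Delta$, the complexity of deterministic full methods is $\Theta(T_0\log(L\delta/\epsilon))$.*

### 3.5 Comparison with prior results

| Result | Setting | Bound |
|---|---|---|
| [9] | deterministic, full | $\mathcal O(T_0\,\rho\delta/\epsilon)$ |
| [5; 8] | deterministic, full | $\mathcal O(T_0\log(2+\rho\delta/\epsilon))$ |
| [1] | noisy oracle | $\Omega(T_0)$ |
| [10] | zero-respecting, Lipschitz $f$ | $\Omega(T_0)$ |
| [12] | Moreau criterion | $\Omega(\rho\Delta G^2\epsilon^{-4})$ |
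| Corollary 1 | deterministic, value-free | $\Theta(T_0(1+\rho/\rho_*))$ |
| Theorem 1 | deterministic, full | $\mathcal O(T_0\log(2+\rho/\rho_*))$ |
| Theorem 3 | deterministic, full | $\Omega(T_0\log(2+\rho/\rho_{**}))$ |

Table 1: Dimension-free bounds for $\rho\ge\epsilon/\delta$. Unless noted, the oracle is exact, $f$ is weakly convex, and the criterion is of Goldstein type.

## 4 FURTHER RELATED WORK

Without weak convexity, deterministic methods have no dimension-free guarantee [8; 15], and their complexity is now known to be exponential in the dimension [6; 11]. Our results describe how this cost sets in as $\rho$ grows.

Several of our tools are borrowed. Maximum-type chains and resisting rotations come from [3; 13], and the smoothed maximum comes from [14]. Kornowski [10] keeps all gradients in one orthant and tests them against a single vector, which also handles relaxed criteria. Showing a false slope at the queries while hiding a true descent direction is the idea behind [8; 15]. Bisection under weak convexity is due to [5], and doubling search to [2].

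## 5 CONCLUSION

The threshold $\rho_*$ observed for SGDM is exact for deterministic value-free methods, and their cost is linear in $\rho$ beyond it. Function values reduce the dependence to a logarithm, which for large $\rho$ multiplies the whole rate.

**Open questions.** The main one is to determine $T_{\rm full}$ in the window of Remark 3. This would decide whether function values can postpone the threshold. The smooth case below the range of Corollary 3 is also not settled here.

## A PRELIMINARY LEMMAS

### A.1 Additional notation

Fix integers $n\ge1$ and $b\ge2$ with $18b\le2^n$. Put $N=2bn$ and $\sigma=\sqrt n$.

**Gates.** A *$\kappa$-gate* is a function $R:\mathbb R\to\mathbb R$ with $\kappa$-Lipschitz derivative such that

$$0\le R'\le1,\qquad |R(s)-s|\le1/n\quad\text{for all }s.$$

The identity is a $0$-gate.

**Tilts.** For $u\in\mathbb R^N$, let

$$\Theta(u)=\max\{\langle\xi,u\rangle-\tfrac12\|\xi\|^2:\ \xi\ge0,\ \|\xi\|\le\sigma\}.$$

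This convex function equals $\|u_+\|^2/2$ if $\|u_+\|\le\sigma$, and $\sigma\|u_+\|-n/2$ otherwise. It is thus a nonnegative, $\frac12$-Lipschitz function of $\|u_+\|^2$, and

$$\sigma\|u_+\|-n/2\le\Theta(u)\le\min\{\sigma\|u_+\|,\ \|u_+\|^2/2\}. \tag{5}$$

Its gradient is $\pi(u)=u_+\min\{1,\sigma/\|u_+\|\}$. This is a projection onto a convex set, so it is 1-Lipschitz.

**Smoothed maximum.** For $P=(P_0,\dots,P_N)$, let

$$S(P)=\max_\lambda\Big\{\langle\lambda,P\rangle-\frac{\|\lambda\|^2}{2n}\Big\},$$

where $\lambda$ ranges over the probability simplex. Then $\max_kP_k-\frac1{2n}\le S(P)\le\max_kP_k$.

The maximizer $\lambda=\nabla S(P)$ is the projection of $nP$ onto the simplex. It is $n$-Lipschitz in $P$, and $\lambda_k=n(P_k-\theta)_+$ for some $\theta\ge\max_kP_k-1/n$. Entries at least $1/n$ below the maximum therefore have weight zero, and deleting them changes neither $S$ nor the other weights.

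**The hard function.** Write $y=(z,x)\in\mathbb R\times\mathbb R^N$, with basis vectors $e_z,e_1,\dots,e_N$. The vectors $x_{<k}$ and $x_{>k}$ keep the indicated coordinates of $x$ and set the others to zero. Given $\kappa$-gates $R_1,\dots,R_N$, define $P_0\equiv-12b$ and, for $1\le k\le N$,

$$P_k(y)=R_k(z-\sigma x_k)-z-\frac{6k}{n}+\Theta\big((\tfrac2\sigma\mathbf 1-x)_{<k}\big)-\Theta(x_{>k}).$$

Set

$$F(y)=S(P_0,P_1(y),\dots,P_N(y))+\Theta(-x).$$

With $R_k'$ evaluated at $z-\sigma x_k$, we have

$$-\nabla P_k=(1-R_k')e_z+\sigma R_k'e_k+\pi\big((\tfrac2\sigma\mathbf 1-x)_{<k}\big)+\pi(x_{>k}), \tag{6}$$

$$-\nabla F=\sum_{k\ge1}\lambda_k(-\nabla P_k)+\pi(-x). \tag{7}$$

Every term on the right of (6) and (7) is a nonnegative vector.

### A.2 Four key lemmas

These lemmas are proved in Appendix C.

**Lemma 1** (Online gates). *Suppose $q\ge1$ real numbers $s_1,\dots,s_q$ arrive one at a time. Each can be assigned a value on arrival so that, at the end, some $(2^{q+1}n)$-gate $R$ takes all the assigned values and has $R'(s_j)=0$ for every $j$.*

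**Lemma 2** (Regularity). *Let $\Lambda=\max\{1,(n+1)\kappa\}$. Then $F$ is $3\sigma$-Lipschitz, $\Lambda$-weakly convex and $(\Lambda+7bn^3)$-smooth, and $F(0)-\inf F\le13b$.*

**Lemma 3** (Chain). *If $x_l=0$ for all $l\ge k$, then $F(y)$ and $\nabla F(y)$ are determined by $y$, the gates $R_1,\dots,R_{k-1}$, and the numbers $R_k(z)$ and $R_k'(z)$. Moreover, $\partial_{x_l}F(y)=0$ for $l>k$, and $\partial_{x_k}F(y)=-\lambda_k\sigma R_k'(z)$.*

**Lemma 4** (Non-stationarity). *Suppose $x_l=0$ for all $l>bn$. Then every random point $Y$ with $\mathbb E\|Y-y\|^2\le50^{-2}$ satisfies $\|\mathbb E\nabla F(Y)\|>1/50$.*

## B PROOFS IN SECTION 3

### B.1 Proof of Theorem 1

*The search is valid.* Since $\rho h\le\epsilon/2$, weak convexity gives

$$f(v_{i+1})-f(v_i)\le h\big(\langle g,u\rangle+\epsilon/4\big)\qquad\text{for all }g\in\partial f(v_{i+1}). \tag{8}$$

In Option-I, each grid step at which (4) fails lowers $f$ by at least $\epsilon h/4$, which proves (3). The cost is at most $i+1$ queries.

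In Option-II, the index 0 is good. If $i$ is good and $i+1$ is bad, then $f(v_{i+1})-f(v_i)>-\epsilon h/4$, and (8) yields (4). Doubling and bisection together cost at most $2+2\log_2(1+i)$ queries.

*The output is stationary.* By (4),

$$\|m+g\|^2\le\|m\|^2+\epsilon\|m\|+G^2\le(\|m\|+\epsilon/2)^2+G^2.$$

By induction, $\|m\|\le j\epsilon/2+G\sqrt j$ when $m$ has $j$ summands. At $j=J$ their average has norm at most $\epsilon$. The counter $r$ ensures that all summands were taken within distance $Ih=\delta$ of $c$.

*Counting queries.* Call the interval between resets an epoch. Every epoch but the last lowers $f$ by at least $\epsilon\delta/4$, so there are at most $1+4\Delta/(\delta\epsilon)$ epochs. Each has fewer than $J$ searches, whose indices sum to at most $I$.

An epoch therefore costs at most $J+I$ queries with Option-I. With Option-II, concavity of the logarithm bounds its cost by $2J+2J\log_2(1+I/J)$. Since $I/J\le1+\rho/\rho_*$, both claims follow. □

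### B.2 Proof of Theorem 2

Let $T=\lfloor\rho\Delta/(16\epsilon^2)\rfloor$ and $d=T+2$. Fix a unit vector $u_0$ and answer every query with $-2\epsilon u_0$. This determines queries $w_1,\dots,w_T$, where we repeat the last one if the method stops early. Choose a unit vector $u_1$ orthogonal to them and to $u_0$.

Put $Z=\{\langle u_0,w_t\rangle:t\le T\}$ and $a=4\epsilon/\rho$. Define $R$ by $R(0)=0$ and $R'(s)=\min\{1,\operatorname{dist}(s,Z)/a\}$. Then $|R(s)-s|\le Ta$. Set

$$f(w)=\max\big\{2\epsilon\big(R(\langle u_0-u_1,w\rangle)-\langle u_0,w\rangle\big),\ -\Delta\big\}.$$

The first branch has gradient $-2\epsilon((1-R')u_0+R'u_1)$, so it is $2\epsilon$-Lipschitz and $\rho$-smooth. Also $f(0)=0$. Hence $f$ is an instance of (1).

Within distance $2\delta$ of $w_t$, the first branch is at least $-4\delta\epsilon-\Delta/2>-\Delta$, so it equals $f$. In particular $\nabla f(w_t)=-2\epsilon u_0$, as answered.

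Let $v=-(u_0+u_1)/\sqrt2$. Every subgradient $g$ has $\langle g,v\rangle\ge0$, and $\langle g,v\rangle=\sqrt2\epsilon$ within distance $2\delta$ of $w_t$. By Markov's inequality, a random point with mean squared distance at most $\delta^2$ from $w_t$ lies in this ball with probability at least $3/4$. Its mean subgradient thus has norm at least $\frac34\sqrt2\epsilon>\epsilon$. □

### B.3 Proof of Theorem 3

Take

$$n=\Big\lfloor\Big(\frac{G}{150\epsilon}\Big)^2\Big\rfloor,\qquad b=\Big\lfloor\frac{\Delta}{32500\,\delta\epsilon}\Big\rfloor.$$

Assumption 1 gives $b\ge2$ and $n\ge(G/\epsilon)^2/C_0$, so $18b\le2^n$.

Let $q$ be the largest positive integer with $2^{q+2}n^2\le\rho\delta/\epsilon$, and put $\kappa=2^{q+1}n$. If there is no such integer, put $q=\kappa=0$. In both cases $\Lambda\le\rho\delta/\epsilon$. Since $4n^2\le(G/\epsilon)^4$, we also have

$$q+1\ge\max\{1,\log_2(\rho/\rho_{**})\}\ge\tfrac12\log_2(2+\rho/\rho_{**}). \tag{9}$$

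Let $T=(q+1)bn$ and $d=T+N+1$. Our instance is

$$f(w)=2500\,\delta\epsilon\;F\Big(\frac{U^\top w}{50\delta}\Big), \tag{10}$$

where $U$ has orthonormal columns $u_0,\dots,u_N$. By Lemma 2, it is $G$-Lipschitz and $\rho$-weakly convex, with initial gap at most $\Delta$, for every choice of $U$ and of $\kappa$-gates. We make these choices online.

Fix $u_0$, and divide the first $T$ queries into $bn$ stages of $q+1$ queries each. If the method stops early, repeat its output. At the start of stage $k$, the vectors $u_0,\dots,u_{k-1}$ and the gates $R_1,\dots,R_{k-1}$ have been fixed.

Each later vector will be chosen orthogonal to all queries made up to the time of its choice. A query in stage $k$ therefore has known coordinates $z,x_1,\dots,x_{k-1}$, and $x_l=0$ for $l\ge k$.

*The first $q$ queries of stage $k$.* Pass the coordinate $z$ to the rule of Lemma 1. This commits us to a value $R_k(z)$ and to $R_k'(z)=0$. By Lemma 3, these data determine $F$ and $\nabla F$ at the query, and $\nabla f$ lies in the span of $u_0,\dots,u_{k-1}$. We can therefore answer without choosing $u_k$.

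*The last query of stage $k$.* Fix $R_k$ as in Lemma 1, or as the identity if $q=0$. Choose $u_k$ orthogonal to the earlier vectors and to all queries so far, including this one. Lemma 3 again determines the answer.

After stage $bn$, let the remaining gates be the identity. Complete $U$ with vectors orthogonal to all $T$ queries, which the dimension permits. Every answer given is then the true value and gradient of (10).

Each query has $x_l=0$ for $l>bn$. The map $U^\top$ is nonexpansive, and $\nabla f=50\epsilon\,U\nabla F$. Lemma 4 therefore shows that no query is $(\delta,\epsilon)$-$L_2$-Goldstein stationary. Since $bn=\Omega(T_0)$, the theorem follows from (9). □

### B.4 Proofs of the corollaries

*Corollary 1.* Combine Theorems 1–3, using $T_0\rho/\rho_*=\rho\Delta/\epsilon^2$ and $T_{\rm grad}\ge T_{\rm full}$. □

*Corollary 2.* Let $\|\partial_{+\mu}f(w)\|^2$ be the infimum of $\|\mathbb Eg(v)\|^2+\mu\mathbb E\|v-w\|^2$ over random $v$ and $g(v)\in\partial f(v)$. Theorem 1 of [1] states that if $T\ge8$, $\beta\in[4/T,1/2]$, $\eta\le1/(2\rho)$ and $\mu\le\beta^2/(6\eta^2(1-\beta))$, then a randomly selected iterate $\hat w$ among the first $T$ iterates of (2), started from $m_0=w_1=0$, satisfies

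$$\mathbb E\|\partial_{+\mu}f(\hat w)\|^2\le\frac{8\Delta}{\eta T}+12\beta G^2.$$

Take $\mu=\epsilon^2/\delta^2$ and $T=\lceil16\Delta/(\eta\epsilon^2)\rceil$. The conditions hold, and $12\beta G^2\le\sqrt6\,\epsilon^2/5$. The right side is therefore less than $\epsilon^2$, so some iterate satisfies Definition 1. Optimality follows from Theorems 2 and 3. □

*Corollary 3.* The upper bound is Theorem 1 with $\rho=L$. For the lower bound, use (10) with $\rho=L/2$. By Lemma 2, its smoothness constant is at most $L/2+7bn^3\epsilon/\delta\le L$. Since $L\delta/\epsilon\ge(G/\epsilon)^6$, we have $\rho/\rho_{**}\ge\frac12(L\delta/\epsilon)^{1/3}$, and Theorem 3 gives the claim. □

## C PROOFS OF TECHNICAL LEMMAS

### C.1 Proof of Lemma 1

Let $h_j=2^{-j}/n$ and assign $R(s_1)=s_1$. After the $j$-th arrival, we maintain

$$0\le R(s')-R(s)\le(s'-s-h_j)_+ \tag{11}$$

for all neighboring points $s<s'$. Pairs unaffected by an arrival keep this property, because $h_j$ decreases. A repeated point keeps its value.

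Suppose the new point splits a gap into lengths $a$ and $a'$. Since

$$(a+a'-2h_j)_+\le(a-h_j)_++(a'-h_j)_+,$$

the old increment can be split between the two parts so that (11) holds.

Suppose instead that the new point lies outside the current range, at distance $a$ from it. Give the new gap the increment $(a-h_j)_+$. This changes $R(s)-s$ at that end by at most $h_j$. Hence $|R(s)-s|\le\sum_{j\ge2}h_j\le1/(2n)$ at both extreme points throughout.

At the end, let $Z=\{s_1,\dots,s_q\}$ and $\tau(s)=\min\{1,2\operatorname{dist}(s,Z)/h_q\}$. On a gap of length $a\le h_q$, the required increment is zero. On a longer gap, $\int\tau=a-h_q/2$, which is at least the required increment by (11). So on each bounded gap we can set $R'=\theta\tau$, with a constant $\theta\in[0,1]$ that matches the assigned values. On the two unbounded gaps, set $R'=\tau$.

The derivative vanishes on $Z$, lies in $[0,1]$, and is Lipschitz with constant $2/h_q=2^{q+1}n$. The function $R(s)-s$ is nonincreasing and changes by $h_q/4$ on each unbounded gap. Thus $|R(s)-s|\le1/n$ everywhere. □

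### C.2 Proof of Lemma 2

The gate part and the two tilts in (6) involve disjoint sets of coordinates. Each has norm at most $\sigma$, and their Lipschitz constants are at most $(n+1)\kappa$, 1 and 1. Hence $\|\nabla P_k\|^2\le3n$, and $P_k$ is $\Lambda$-smooth. By (7), $F$ is $3\sigma$-Lipschitz.

The function $S(P(y))$ is a maximum of $\Lambda$-weakly convex functions, and $\Theta(-x)$ is convex. So $F$ is $\Lambda$-weakly convex.

The Jacobian of $P$ has squared norm at most $3nN=6bn^2$, and $\lambda$ is $n$-Lipschitz in $P$. By (7), $\nabla F$ is Lipschitz with constant $\Lambda+6bn^3+1$.

Finally, $P_k(0)\le(1-6k+2(k-1))/n<0$, so $F(0)\le0$. Also $F\ge-12b-1/(2n)$ everywhere. □

### C.3 Proof of Lemma 3

For $j>k$, both $x_{>j}$ and $x_{>k}$ vanish. Each of the $j-k$ additional coordinates in the first tilt of $P_j$ adds $4/n$ to the squared norm, and hence at most $2/n$ to $\Theta$. Therefore

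$$P_j(y)-P_k(y)\le\frac{2-6(j-k)+2(j-k)}{n}\le-\frac2n.$$

All pieces with $j>k$ can thus be deleted from $S$. The tilts in the remaining gradients (6), and also $\pi(-x)$, are supported on indices $l<k$. The claims follow from (7). □

### C.4 Proof of Lemma 4

Let $\mathbb B$ be the ball of radius $1/22$ around $y$. We construct $v\ge0$ with $\|v\|\le11$ such that

$$\langle-\nabla F(y'),v\rangle\ge1/2\qquad\text{for all }y'\in\mathbb B. \tag{12}$$

This suffices. The inner product is nonnegative everywhere, and $\mathbb P(Y\in\mathbb B)\ge1/2$ by Markov's inequality, so $\|\mathbb E\nabla F(Y)\|\ge1/44$.

If $\|(-x)_+\|\ge1$, then $\|\pi(-x)\|\ge1$. The unit vector along $\pi(-x)$ satisfies (12), by (7) and the Lipschitz property of $\pi$. From now on assume $\|(-x)_+\|<1$. Put $p=(\frac2\sigma\mathbf 1-x)_+$, so that

$$\|p\|\le2\sqrt{2b}+1\le3b<2^n\sigma.$$

*Step 1: the constant piece is inactive on $\mathbb B$.* Let $y'=(z',x')\in\mathbb B$. The coordinates of $x'$ beyond $bn$ have total norm at most 1. So some $k$ with $bn<k\le(b+1)n$ has $|x_k'|\le1/\sigma$. By (5),

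$$P_k(y')\ge-1-\tfrac1n-6(b+1)-\tfrac12>-12b+\tfrac1n.$$

Hence $\lambda_0(y')=0$.

*Step 2: active pieces have bounded suffixes.* Call $k\ge1$ *active* if $\lambda_k(y')>0$ for some $y'\in\mathbb B$. Then $P_k(y')\ge-12b-1$, so $P_k(y)\ge-12b-1-\sigma$. On the other hand, $-x_k<1$ and (5) give

$$P_k(y)\le\sigma+1+3b\sigma-\sigma\|(x_+)_{>k}\|+n/2.$$

Together these imply

$$\|(x_+)_{>k}\|\le15b+4+\sigma/2<18b\sigma\le2^n\sigma.$$

*Step 3: saturated tilts share a direction.* For each $i\in\{0,\dots,n-1\}$, let $p^i$ be the shortest prefix $p_{<k}$ with norm in $[2^i\sigma,2^{i+1}\sigma)$, if there is one. Summing over these $i$, define

$$v'=\frac2\sigma\sum_i\frac{p^i}{\|p^i\|}.$$

For $i<j$, the corresponding unit vectors have inner product $\|p^i\|/\|p^j\|\le2^{i+1-j}$. Hence $\|v'\|^2\le\frac4n\cdot5n=20$.

If $\|p_{<k}\|$ lies in the $i$-th range, then $\langle p_{<k},p^i\rangle=\|p^i\|^2$, and so

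$$\langle\pi(p_{<k}),v'\rangle\ge2\|p^i\|/\|p_{<k}\|\ge1.$$

Apply the same construction to the suffixes of $x_+$. By Step 2, it gives $v''\ge0$ with $\|v''\|^2\le20$ and $\langle\pi(x_{>k}),v''\rangle\ge1$ for every active $k$ with $\|(x_+)_{>k}\|\ge\sigma$.

*Step 4: the certificate.* Call an index $l$ *low* if $x_l\le1/\sigma$, and *high* otherwise. There are at least $bn$ low indices. Let $A$ consist of the first $n$ low indices. Let $A'$ consist of the last $n$ high indices, or all of them if there are fewer. Set

$$v=e_z+\tfrac1\sigma\mathbf 1_{A\cup A'}+v'+v'',\qquad\|v\|\le\sqrt3+2\sqrt{20}<11.$$

Fix an active $k$. There are three cases.

- **$k\in A\cup A'$.** At every $y'$, the first two terms of (6) have inner product with $v$ at least $(1-R_k')+R_k'=1$.
- **$k$ is low and $k\notin A$.** All of $A$ precedes $k$, and $p_l\ge1/\sigma$ on $A$. If $\|p_{<k}\|\le\sigma$, then $\pi(p_{<k})=p_{<k}$ has inner product at least 1 with $\mathbf 1_A/\sigma$. Otherwise Step 3 applies. Either way, $\langle\pi(p_{<k}),v\rangle\ge1$.
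- **$k$ is high and $k\notin A'$.** Then $|A'|=n$, all of $A'$ follows $k$, and $x_l>1/\sigma$ on $A'$. The same argument gives $\langle\pi(x_{>k}),v\rangle\ge1$.

In the last two cases, moving from $y$ to $y'\in\mathbb B$ changes the inner product by at most $11/22$. All other terms of (6) are nonnegative. Thus $\langle-\nabla P_k(y'),v\rangle\ge1/2$ for every active $k$ and every $y'\in\mathbb B$.

By Step 1, the weights of the active pieces sum to 1, so (7) yields (12). □
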